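# A Short Derivation of C-Stationarity for Obstacle-Type MPECs with Convex Control Constraints

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short proof that local solutions of control-constrained optimal control problems for the obstacle problem are C-stationary. The state operator is bounded, linear and coercive, the control operator is bounded and linear, the control set is closed and convex, and the objective is Fréchet differentiable. C-stationarity is understood with one global sign inequality and with the active set defined up to capacity zero. The proof solves one linear equation for each feasible direction and then separates two convex sets. It requires no approximating control problems, no differentiability of the solution map and no coderivative calculus. It yields the limiting stationarity conditions of a 2011 report by Hintermüller, Mordukhovich and Surowiec, in their improved form. For distributed controls and a tracking objective we also reprove the convergence of their penalty scheme. Three clauses of their theorems are false as printed; we give counterexamples and state the corrections.

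## 1 Introduction

Hintermüller, Mordukhovich and Surowiec [10] derived multiplier rules for elliptic mathematical programs with equilibrium constraints (MPECs) in which the control is constrained as well. Their main results are a limiting stationarity system obtained from coderivative calculus [10, Theorem 3.13] and a sharper system obtained by penalizing the control constraint [10, Theorem 4.8]. The second result is restricted to global solutions and distributed controls. Both rely on Mignot's differentiability theorem for the obstacle problem [13].

Our purpose is to obtain the sharper system, in the generality of the first result, directly from the variational inequality. The key observation is that the candidates for the adjoint state form a *convex and weakly compact* set. It therefore suffices to find a suitable candidate for each feasible direction separately, and the Lax–Milgram lemma provides one.

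We study the problem

$$
\min J(u,y)\ \text{ over } (u,y)\in L^2(\Omega)\times H_0^1(\Omega)\quad\text{s.t.}\quad u\in U_{ad},\quad Ay+N_M(y)\ni Bu. \tag{1}
$$

The following assumptions hold throughout. The set $\Omega\subset\mathbb R^n$ is open and bounded, $V:=H_0^1(\Omega)$ and $V^*=H^{-1}(\Omega)$. The operators $A:V\to V^*$ and $B:L^2(\Omega)\to V^*$ are bounded and linear, with $\langle Ay,y\rangle\ge\xi\|y\|_V^2$ for some $\xi>0$. The set $U_{ad}\subset L^2(\Omega)$ is nonempty, closed and convex, and

$$
M:=\{y\in V\mid y\ge\psi\text{ a.e.}\},\qquad \psi\in H^1(\Omega),\quad \psi^+\in V.
$$

Finally, $J$ is Fréchet differentiable. The setting of [10] is the case where $n\le3$, $U_{ad}$ is given by pointwise bounds, and

$$
J(u,y)=\tfrac12\|y-y_d\|_{L^2}^2+\tfrac\alpha2\|u\|_{L^2}^2,\qquad \alpha>0,\quad y_d\in L^2(\Omega). \tag{2}
$$

We write $\langle\cdot,\cdot\rangle$ for the pairing of $V^*$ with $V$, $(\cdot,\cdot)$ for the $L^2$ inner product, and $w^\pm:=\max(\pm w,0)$. For a closed convex set $C$ and $x\in C$, the tangent cone is $T_C(x):=\operatorname{cl}\mathbb R_+(C-x)$. Its polar $[T_C(x)]^-$ is the normal cone $N_C(x)$. The active set $\mathcal A(y):=\{y=\psi\}$ is defined through quasi-continuous representatives, and "q.e." means outside a set of capacity zero (see Section 2).

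**Definition 1.1 (C-Stationarity).** A feasible pair $(\bar u,\bar y)$ of (1) is *C-stationary* if there are $\bar p\in V$, $\bar r\in V^*$, $\bar v\in N_M(\bar y)$ and $\bar s\in N_{U_{ad}}(\bar u)$ with

$$0=\nabla_uJ(\bar u,\bar y)+B^*\bar p+\bar s, \tag{3}$$

$$0=\nabla_yJ(\bar u,\bar y)-A^*\bar p+\bar r, \tag{4}$$

$$0=A\bar y-B\bar u+\bar v, \tag{5}$$

$$\langle\bar v,\bar p\rangle=0, \tag{6}$$

$$\langle\bar r,\bar p\rangle\le0, \tag{7}$$

$$\langle\bar r,\varphi\rangle=0\quad\text{for all }\varphi\in V\text{ with }\varphi=0\text{ q.e. on }\mathcal A(\bar y). \tag{8}$$

Theorem 3.2 shows that every local solution of (1) is C-stationary. Our statements differ from the printed ones in [10] at three points. At each of them the printed claim is false.

1. The report asserts that $\bar r$ has a single sign on the active set, in its alternative (42)–(43). We drop this clause; see Example 5.1.
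2. It states (8) with "a.e." in place of "q.e."; see Example 5.2.
3. It asserts that any prescribed global solution is a limit of global solutions of the penalized problems; see Example 5.3. We prove this when the solution is unique, and in general after adding a proximal term.

These comments, and all numbering from [10], refer to the 2011 report. We make no claim about the wording of its later journal version.

The necessity of C-stationarity for obstacle control is known, and our contribution is the proof. The classical derivation replaces the variational inequality by a smooth equation and passes to the limit in the optimality systems; see Mignot and Puel [14], Barbu [3], Hintermüller and Kopacka [9], and Schiela and D. Wachsmuth [17]. Penalization also underlies the recent work of Alphonse and G. Wachsmuth [2] and of Alphonse [1]. G. Wachsmuth [18] uses nonsmooth auxiliary problems whose solutions are strongly stationary. The capacitary form (8) is standard; see Harder and G. Wachsmuth [7].

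The closest predecessor of our method that we know is Harder's elementary proof of M-stationarity in finite dimensions [6]. It forms convex combinations of multipliers belonging to different branches of the feasible set. Our separation step is a standard device of nonsmooth optimization [16], and weak limits of difference quotients are a standard tool of sensitivity analysis [5]. The rank-one term in (14) is the secant correction familiar from quasi-Newton methods [15].

Section 2 collects background material, and Section 3 proves the main theorem. Sections 4 and 5 are not needed for that proof. They treat the penalty scheme of [10] and the counterexamples. Section 6 compares the derivations.

## 2 Preliminaries

By the Lions–Stampacchia theorem [12, Chapter II], the inclusion $Ay+N_M(y)\ni f$ has a unique solution $y=S(f)$ for every $f\in V^*$. Testing the inequalities for two right-hand sides with each other's solutions and adding gives

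$$
\|S(f)-S(f')\|_V\le\xi^{-1}\|f-f'\|_{V^*}.
$$

The quadratic form $y\mapsto\langle Ay,y\rangle$ is nonnegative and continuous. Hence it is convex and weakly lower semicontinuous, whether or not $A$ is symmetric.

We use the following textbook facts on Sobolev functions [4, Section 6.4], [8, Chapters 1 and 4]. The map $w\mapsto w^+$ is continuous on $H^1(\Omega)$ and preserves $V$. The capacity of an open set $G\subset\Omega$ is

$$
\operatorname{cap}G:=\inf\{\|w\|_V^2\mid w\in V,\ w\ge0,\ w\ge1\text{ a.e. on }G\}.
$$

For other sets one takes the infimum over open supersets, and the resulting set function is subadditive. Every element of $H^1(\Omega)$ has a quasi-continuous representative, that is, one whose restriction to the complement of a suitable open set of arbitrarily small capacity is continuous. An inequality that holds a.e. in $\Omega$ between such representatives holds q.e.

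For $y\in M$, consider the linear space

$$
\begin{aligned}
L(y)&:=\{\varphi\in V\mid y\pm\varepsilon\varphi\in M\text{ for some }\varepsilon>0\}\\
&\phantom{:}=\{\varphi\in V\mid |\varphi|\le c\,(y-\psi)\text{ a.e. for some }c>0\}.
\end{aligned} \tag{9}
$$

Every $v\in N_M(y)$ vanishes on $L(y)$. The next lemma is a standard density statement (compare [13] and [4, Section 6.4]). It serves only to translate (8) into a condition that does not mention capacity.

**Lemma 2.1 (Test Functions for the Inactive Set).** *Let $y\in M$. A functional $r\in V^*$ vanishes on $L(y)$ if and only if it vanishes on all $\varphi\in V$ with $\varphi=0$ q.e. on $\mathcal A(y)$.*

*Proof.* Put $z:=y-\psi$. Elements of $L(y)$ vanish q.e. on $\{z=0\}$, so it suffices to show that every $\varphi\in V$ with this property lies in $\operatorname{cl}L(y)$. Treating $\varphi^+$ and $\varphi^-$ separately, we may assume $\varphi\ge0$. If $\zeta_k\in C_c^\infty(\Omega)$ converges to $\varphi$ in $V$, then so does $\min(\varphi,\zeta_k^+)$. After scaling, we may thus assume that $0\le\varphi\le1$ and that $\varphi$ vanishes outside a compact set $F\subset\Omega$.

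Let $\varepsilon>0$. Choose an open set $G$ with $\operatorname{cap}G<\varepsilon^2$ such that, on $\Omega\setminus G$, both $\varphi$ and $z$ are continuous and $\varphi>0$ implies $z>0$. Choose $0\le w_\varepsilon\in V$ with $w_\varepsilon\ge1$ a.e. on $G$ and $\|w_\varepsilon\|_V<\varepsilon$. On the compact set $\{x\in F\setminus G\mid\varphi(x)\ge\varepsilon\}$ we have $z\ge\delta$ for some $\delta>0$. Therefore

$$
0\le(\varphi-w_\varepsilon-\varepsilon)^+\le z/\delta\quad\text{a.e.}
$$

These compactly supported functions belong to $L(y)$ and converge to $\varphi$ in $V$ as $\varepsilon\downarrow0$. ∎

## 3 Dual Optimality Conditions via Separation

Fix a locally optimal solution $(\bar u,\bar y)$ of (1), and set

$$
\bar v:=B\bar u-A\bar y\in N_M(\bar y),\qquad q:=\nabla_uJ(\bar u,\bar y),\qquad g:=\nabla_yJ(\bar u,\bar y),\qquad L:=L(\bar y).
$$

Equation (4) prescribes $\bar r=A^*\bar p-g$. By Lemma 2.1, conditions (6)–(8) then say exactly that $\bar p$ belongs to

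$$
P:=\{p\in V\mid \langle\bar v,p\rangle=0,\ \ A^*p-g\text{ vanishes on }L,\ \ \langle Ap,p\rangle\le\langle g,p\rangle\}. \tag{10}
$$

This set is closed and convex, and its elements satisfy $\|p\|_V\le\|g\|_{V^*}/\xi$. It is therefore weakly compact. The remaining condition (3) asks for one $p\in P$ with

$$
(q+B^*p,h)\ge0 \tag{11}
$$

for all $h\in U_{ad}-\bar u$. We first allow $p$ to depend on $h$.

**Lemma 3.1 (An Adjoint State for Each Direction).** *For every $h\in U_{ad}-\bar u$ there is $p\in P$ satisfying (11).*

*Proof.* For $0<t\le1$, write $S(B(\bar u+th))=\bar y+td_t$ and put $\eta_t:=Bh-Ad_t$. Since $S$ is Lipschitz, $d_t$ and $\eta_t$ are bounded. Along a sequence $t\downarrow0$ we thus have $d_t\rightharpoonup d$ and $\eta_t\rightharpoonup\eta:=Bh-Ad$. Local optimality gives

$$
(q,h)+\langle g,d\rangle\ge0.
$$

So it suffices to find $p\in P$ with $\langle Bh,p\rangle=\langle g,d\rangle$.

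By construction, $\bar v+t\eta_t\in N_M(\bar y+td_t)$. Test this inclusion with a point $\bar y+\varphi\in M$, where $\varphi\in L$, and divide by $t$. Since $\langle\bar v,\varphi\rangle=0$ and $\langle\bar v,d_t\rangle\le0$, we obtain

$$
\langle\eta_t,\varphi\rangle+|\langle\bar v,d_t\rangle|\le t\langle\eta_t,d_t\rangle. \tag{12}
$$

It follows that

$$
\langle\bar v,d\rangle=0,\qquad \eta\text{ vanishes on }L,\qquad \langle\eta,d\rangle\ge0. \tag{13}
$$

Indeed, the right-hand side of (12) tends to zero. Taking $\varphi=0$ gives the first claim, and taking small multiples of either sign of an element of $L$ gives the second. For $\varphi=0$, (12) also shows $\langle Ad_t,d_t\rangle\le\langle Bh,d_t\rangle$, and weak lower semicontinuity gives the third.

Let $W:=\operatorname{cl}(L+\mathbb Rd)$. Put $c:=1/\langle\eta,d\rangle$ if $\langle\eta,d\rangle>0$. Otherwise $\eta$ vanishes on $W$ by (13), and we put $c:=0$. In both cases $c\ge0$ and $c\langle\eta,d\rangle\eta=\eta$ on $W$. The Lax–Milgram lemma yields $p\in W$ with

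$$
\langle Aw,p\rangle+c\,\langle\eta,w\rangle\langle\eta,p\rangle=\langle g,w\rangle\qquad\text{for all }w\in W. \tag{14}
$$

Since $\bar v$ vanishes on $W$, we have $\langle\bar v,p\rangle=0$. Taking $w\in L$ shows that $A^*p-g$ vanishes on $L$, and taking $w=p$ gives $\langle Ap,p\rangle\le\langle g,p\rangle$. Thus $p\in P$. Finally, $w=d$ gives

$$
\langle g,d\rangle=\langle Ad+\eta,p\rangle=\langle Bh,p\rangle. \qquad ∎
$$

**Theorem 3.2 (C-Stationarity of Local Solutions).** *Under the assumptions of Section 1, every locally optimal solution of (1) is C-stationary in the sense of Definition 1.1.*

*Proof.* The set $C:=q+B^*P$ is convex and weakly compact, and it is nonempty by Lemma 3.1. We must show that it meets the closed convex cone $-N_{U_{ad}}(\bar u)$. If it does not, strict separation gives $h\in L^2(\Omega)$ with

$$
\sigma(h):=\sup_{p\in P}\,(q+B^*p,h)<0,\qquad (s,h)\le0\quad\text{for all }s\in N_{U_{ad}}(\bar u).
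$$

By the bipolar theorem, $h\in\operatorname{cl}\mathbb R_+(U_{ad}-\bar u)$. The function $\sigma$ is positively homogeneous, and it is continuous because $C$ is bounded. Hence $\sigma$ is negative at some point of $U_{ad}-\bar u$. This contradicts Lemma 3.1. ∎

**Remark 3.3 (Discussion of the Conditions).**

(i) In place of (7), Theorem 3.13 of [10] asserts the existence of sequences $p_k\rightharpoonup\bar p$ and $r_k\rightharpoonup\bar r$ with $\limsup_k\langle r_k,p_k\rangle\le0$. By (7), constant sequences will do. Inequality (7) itself is the improvement made in [10, Theorem 4.8]. Here it holds for all local solutions and all bounded linear $B$.

(ii) The $\varepsilon$-almost condition of [10, Definition 1.2], which is phrased with Lebesgue measure, also holds. Given $\varepsilon>0$, choose $\delta>0$ such that $\{0<\bar y-\psi\le\delta\}$ has measure at most $\varepsilon$, and put $E_\varepsilon:=\{\bar y-\psi>\delta\}$. If $\varphi\in V$ vanishes a.e. outside $E_\varepsilon$, then its truncations at the levels $\pm k$ lie in $L$ and converge to $\varphi$. Hence $\langle\bar r,\varphi\rangle=0$.

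(iii) The particular form of $M$ entered only through Lemma 2.1. Define $L$ by the first line of (9), and read (8) as "$\bar r$ vanishes on $L$". Then the theorem and its proof hold for any nonempty closed convex set $M$ in a real Hilbert space $V$.

## 4 Approximation via Penalization of the Control Constraints

Theorem 4.8 of [10] also says that the stationarity system arises as a limit of strong stationarity systems of penalized problems. We now prove this supplement. The limit passage follows the plan of [10]. Strong stationarity without control constraints is due to Mignot [13] (see also [11, 14]), and we deduce it from Theorem 3.2 using his density argument.

For $v\in N_M(y)$, let $\mathcal K(y,v):=T_M(y)\cap\ker v$ be the critical cone.

**Lemma 4.1 (Strong Stationarity without Control Constraints).** *Suppose that $U_{ad}=L^2(\Omega)$ and that $B$ has dense range. Then the multipliers in Theorem 3.2 satisfy*

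$$
\bar p\in\mathcal K(\bar y,\bar v),\qquad \bar r\in[\mathcal K(\bar y,\bar v)]^-. \tag{15}
$$

*Proof.* Here $q=-B^*\bar p$. The function

$$
\Phi(f):=\liminf_{t\downarrow0}\,t^{-1}\langle g,S(B\bar u+tf)-\bar y\rangle-\langle f,\bar p\rangle
$$

is Lipschitz on $V^*$. By local optimality it is nonnegative on the range of $B$, and hence everywhere.

If $f\in N_M(\bar y)$, then $S(B\bar u+tf)=\bar y$, so $\langle f,\bar p\rangle\le0$. Thus $\bar p\in T_M(\bar y)$, and (6) gives the first inclusion.

Now let $d\in\mathcal K(\bar y,\bar v)$. Elements of $\mathbb R_+(M-\bar y)$ have their negative parts in $L$, so $d^-\in\operatorname{cl}L$. Hence $\langle\bar r,d^-\rangle=0$ and $\langle\bar v,d^+\rangle=\langle\bar v,d^-\rangle=0$. It follows that $\bar v\in N_M(\bar y+td^+)$, that is, $S(B\bar u+tAd^+)=\bar y+td^+$. Therefore

$$
0\le\Phi(Ad^+)=\langle g-A^*\bar p,d^+\rangle=-\langle\bar r,d\rangle. \qquad ∎
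$$

**Theorem 4.2 (Limits of Penalized Solutions).** *Let $J$ be given by (2), let $B$ be the embedding of $L^2(\Omega)$ into $V^*$, and let $U_{ad}=\{u\le b\}$ with $b\in L^2(\Omega)$. Put $j(u):=J(u,S(Bu))$, let $0<\gamma_k\to\infty$, and consider*

$$
\min\ j(u)+\tfrac{\gamma_k}2\|(u-b)^+\|_{L^2}^2\quad\text{over }u\in L^2(\Omega). \tag{16}
$$

*(a) Problem (16) has a global solution. Each global solution $u_k$, with state $y_k$, has multipliers $p_k,r_k,v_k$ satisfying (3)–(8) and (15) for the penalized problem.*

*(b) Along a subsequence, $u_k\to\bar u$ in $L^2(\Omega)$, $y_k\to\bar y$ in $V$, $p_k\rightharpoonup\bar p$ in $V$ and $r_k\rightharpoonup\bar r$ in $V^*$. The pair $(\bar u,\bar y)$ solves (1) globally and is C-stationary with these $\bar p$ and $\bar r$.*

*(c) A prescribed globally optimal control $\hat u$ equals the limit $\bar u$ if it is the only one, or if $\frac12\|u-\hat u\|_{L^2}^2$ is added to the objective of (16).*

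*Proof.* Since $B$ is compact, $u\mapsto S(Bu)$ maps weakly convergent sequences to strongly convergent ones. The objective of (16) is thus coercive and weakly sequentially lower semicontinuous, so it attains its minimum. As $B$ has dense range, Theorem 3.2 and Lemma 4.1 give (a).

For (b), comparison with admissible controls yields

$$
j(u_k)+\tfrac{\gamma_k}2\|(u_k-b)^+\|_{L^2}^2\le\inf_{U_{ad}}j.
$$

Along a subsequence we therefore have $u_k\rightharpoonup\bar u\in U_{ad}$ and $y_k\to\bar y=S(B\bar u)$. Moreover,

$$
j(\bar u)\le\liminf j(u_k)\le\limsup j(u_k)\le\inf_{U_{ad}}j\le j(\bar u).
$$

So $\bar u$ is globally optimal and $\|u_k\|_{L^2}\to\|\bar u\|_{L^2}$. Hence $u_k\to\bar u$ and $v_k\to\bar v:=B\bar u-A\bar y$ strongly.

Conditions (4) and (7) give $\langle Ap_k,p_k\rangle\le(y_k-y_d,p_k)$. Thus $p_k$ and $r_k$ are bounded, and they converge weakly along a further subsequence. Conditions (4)–(6) pass to the limit directly, and (7) does so by weak lower semicontinuity.

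Next, $s_k:=\gamma_k(u_k-b)^+=-\alpha u_k-B^*p_k$ converges weakly to some $\bar s$. It satisfies $(s_k,u-u_k)\le0$ for all $u\le b$. Hence $\bar s\in N_{U_{ad}}(\bar u)$, and (3) holds.

For (8), let $\varphi\in V$ with $0\le\varphi\le\bar y-\psi$; such functions span $L(\bar y)$. Then $\varphi_k:=(\varphi-|y_k-\bar y|)^+$ lies in $L(y_k)$ and converges to $\varphi$. Thus $\langle\bar r,\varphi\rangle=\lim\langle r_k,\varphi_k\rangle=0$, and Lemma 2.1 applies.

The first case of (c) is immediate. In the second, the comparison gives $j(u_k)+\frac12\|u_k-\hat u\|_{L^2}^2\le j(\hat u)$, while $\liminf j(u_k)\ge j(\hat u)$ as before. So $u_k\to\hat u$. The additional term $u_k-\hat u$ in (3) vanishes in the limit, and the rest of the proof is unchanged. ∎

## 5 Counterexamples to the Remaining Clauses

In all three examples, $\Omega$ is an interval, $Ay=-y''$, $B$ is the embedding, and $J$ is given by (2) with $\alpha=1$. In the first two, $U_{ad}$ may be either $\{-1\le u\le b\}$ or $\{u\le b\}$. They therefore apply to both theorems of [10].

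**Example 5.1 (The Multiplier $\bar r$ May Change Sign).** Let $\Omega=(-1,1)$, $\psi=1-x^2$, $b=1$ and $y_d=\psi+x$. Every admissible control satisfies $u-A\psi=u-2\le0$, so its state is $\psi$. The unique solution is thus $(\bar u,\bar y)=(0,\psi)$, and $\mathcal A(\bar y)=\Omega$.

The control bounds are inactive, so $\bar s=0$. Now (3) forces $\bar p=0$, and (4) forces $\bar r(x)=x$. This functional takes both signs on nonnegative test functions.

**Example 5.2 ("Quasi-Everywhere" Is Needed in (8)).** Let $\Omega=(-1,1)$, $\psi=1-2|x|$, $b=0$ and $y_d=1$. For $\bar u=0$ we have

$$
\bar y=1-|x|,\qquad \bar v=-2\delta_0,\qquad \mathcal A(\bar y)=\{0\}.
$$

Let $y$ be the state of a control $u\le0$. On a component of $\{y>\bar y\}$ the obstacle is inactive, so $y''=-u\ge0$. Then $y-\bar y$ is convex there and vanishes at the endpoints, which is impossible. Hence $y\le\bar y\le y_d$, and $(0,\bar y)$ is the unique solution.

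The active set has Lebesgue measure zero. So the a.e. version of (8) would force $\bar r=0$, as would either branch of the sign alternative in [10]. Then (4) would give $\bar p=(|x|^3-1)/6$ and $\langle\bar v,\bar p\rangle=1/3$, contradicting (6).

**Example 5.3 (A Global Solution Missed by the Penalization).** Let $\Omega=(0,\pi)$, $e(x):=\sin x$, $\psi=e$, $y_d=\frac72e$ and $U_{ad}=\{u\le\frac32e\}$. For $u\in L^2(\Omega)$, put $z:=S(Bu)-e\ge0$ and $I:=\{z>0\}$. Note that $z=0$ when $u=0$.

On each component of $I$ we have $u=e-z''$, and $z$ vanishes at the endpoints. Integration by parts gives $-\int ez''\ge\int ez$ on that component, and Poincaré's inequality gives $\int(z'')^2\ge\int z^2$. Hence $\|u\|_{L^2}^2\ge\int_I(e+z)^2$, and

$$
j(u)-j(0)\ge\int_I\Big(\tfrac12z^2-\tfrac52ez+\tfrac12(e+z)^2\Big)=\int_I\big(z-\tfrac12e\big)(z-e). \tag{17}
$$

By the maximum principle, $z\le w$, where $w\in V$ solves $-w''=(u-e)^+$. If $u\in U_{ad}$, then $w\le e/2$. So (17) shows that the control $0$ is globally optimal. For arbitrary $u$ we have

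$$
w(x)\le\|u\|_{L^1}\min(x,\pi-x)\le\tfrac\pi2\|u\|_{L^1}\,e(x).
$$

Thus (17) also gives $j(u)\ge j(0)$ whenever $\|u\|_{L^1}\le1/\pi$.

On the other hand, for $\delta>0$ the control $u=(\frac32+\delta)e$ has the state $y=u$. Its value in (16) is

$$
j(0)+\tfrac12\big((2+\gamma_k)\delta^2-\delta\big)\|e\|_{L^2}^2,
$$

which is below $j(0)$ for small $\delta$. Every global solution of (16) therefore satisfies $\|u_k\|_{L^1}>1/\pi$. No subsequence converges to the optimal control $0$.

## 6 Conclusions and Comparisons

The derivations discussed in the introduction need the following ingredients.

1. *Limiting variational calculus* [10, Section 3] needs the directional derivative of $S$, an estimate of its coderivative, and optimality and chain rules for limiting coderivatives with their qualification conditions.
2. *Nonsmooth auxiliary problems* ([10, Section 4], [18]) need existence and convergence of auxiliary minimizers, strong stationarity for each of them, and a limit passage in every multiplier condition.
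3. *Penalization of the lower-level problem* [1, 2, 3, 9, 14, 17] needs solvability, differentiability and convergence results for a family of semilinear equations. Convergence of the minimizers and of the adjoint systems or derivatives must then be shown.

The proof in Section 3 stays at the given minimizer. It consists of the inequality (12), the linear equation (14) and one separation. It uses no compactness of $B$, no weak lower semicontinuity of $J$, and no symmetry or maximum principle for $A$.

The method depends on the convexity of $P$. For differential operators, some authors include in C-stationarity the localized inequalities $\langle\bar r,\zeta\bar p\rangle\le0$ for smooth $\zeta\ge0$; see [7]. These are not part of the theorems of [10], and we do not derive them. The quadratic forms involved need not be convex, so the separation argument does not apply to them directly.
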